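\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The exact trade-off in coloured Bin Packing\\ for colour stretch up to $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A packing of coloured items is $(\alpha,\beta)$-approximate if, up to additive constants, it uses at most $\alpha$ times the optimal number of bins and every colour spans at most $\beta$ times the number of bins it needs alone. Twigg and Xavier showed that $\alpha$ and $\beta$ cannot both be close to $1$, and studied the two extremes. We ask for the curve between them: the least $\alpha^*(\beta)$ such that all instances have $(\alpha^*(\beta)+\eps,\beta+\eps)$-approximate packings for every $\eps>0$. We determine $\alpha^*$ exactly for $1\le\beta\le4/3$, and give a polynomial-time offline algorithm with this guarantee. On this interval the curve falls from $1.69103\ldots$ to $1.49639\ldots$ along infinitely many line segments. The formula fails for every $\beta>4/3$. As $\beta\to\infty$, we show that $\beta(\alpha^*(\beta)-1)$ lies between $0.4045-o(1)$ and $1/2+o(1)$.
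\end{abstract}

\section{Introduction}

Suppose that the files of many users are to be stored on identical servers. The operator wants few servers, and each user wants her files on few of them. Twigg and Xavier \cite{TX} model this as bin packing with coloured items. The \emph{bin stretch} $\alpha$ of a packing compares its number of bins with the optimum. Its \emph{colour stretch} $\beta$ compares the number of bins spanned by each colour with the optimum for that colour alone.

Their offline bounds concern the cases in which one party concedes almost nothing. When $\beta$ tends to $1$, they place the best bin stretch between $1.69103$ and $1.7$. When $\alpha=1+\eps$, they show that the best colour stretch is $\Theta(1/\eps)$. This leaves open what a compromise is worth. If each colour may span $10\%$ or $25\%$ more bins, how many bins are saved in the worst case?

Let $\alpha^*(\beta)$ be the best bin stretch that can be guaranteed together with colour stretch $\beta$, allowing an arbitrarily small loss in both. We prove that for $1\le\beta\le4/3$ it equals
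\begin{equation}\label{eq:f}
f(\beta)=\sup_{q\ge1}f_q(\beta),\qquad\text{where}\qquad
f_q(\beta)=1+(2-\beta)\sum_{i=1}^q\frac1{l_i}+\beta E(l_q).
\end{equation}
Here $l_0=1$, $l_{i+1}=l_i(l_i+1)$ is the Sylvester sequence $1,2,6,42,\ldots$, and for even $l\ge2$ we put
\[
l^*=\frac{l(l+2)}2,\qquad
E(l)=\sum_{a\in\{l,\,l^*,\,l^{**},\ldots\}}\frac1{(a+1)(a+2)}.
\]
The function $f$ has infinitely many breakpoints, which accumulate at $\beta=1$. Its last three pieces, with rounded coefficients, are shown below. The worst instances have one colour for each number $m$ in the last column, with items slightly larger than $1/m$.
\begin{center}
\begin{tabular}{c|l|l}
range of $\beta$ & $\alpha^*(\beta)$ & values of $m$\\ \hline
$[1.0224,\ 1.1156]$ & $50/21-0.689946\,\beta$ & $2,3,7,44,926,\ldots$\\
$[1.1156,\ 1.2366]$ & $7/3-0.647261\,\beta$ & $2,3,8,26,314,\ldots$\\
$[1.2366,\ 4/3]$ & $2-0.377702\,\beta$ & $2,4,6,14,86,\ldots$
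\end{tabular}
\end{center}
Thus a concession of $10\%$ gives bin stretch about $1.622$, one of $25\%$ gives about $1.528$, and one of a third gives less than $3/2$. The familiar instance $2,3,7,43,\ldots$ is the limiting case $\beta\to1$.

The lower bound (Theorem \ref{thm:lb}) holds regardless of running time. The upper bound (Theorem \ref{thm:main}) is achieved in polynomial time, for any number of colours and any item sizes. The endpoint $4/3$ cannot be moved, since $\alpha^*(\beta)>f(\beta)$ for all $\beta>4/3$.

We do not determine $\alpha^*$ beyond $4/3$, but we narrow the gap at the other end of the curve. For $\beta\ge4$ we prove (Theorems \ref{thm:lblarge} and \ref{thm:ublarge})
\[
1+\frac{0.4045}{\beta}-O(\beta^{-2})\ \le\ \alpha^*(\beta)\ \le\ 1+\frac1{2\beta-6}.
\]
The arguments of \cite{TX} give leading constants $1/4$ and $2$ in place of $0.4045$ and $1/2$.

\section{Preliminaries}

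An instance $I$ is a set of items $e$, each with a size $s(e)\in(0,1]$ and a colour. Bins have capacity $1$. We write $I_c$ for the items of colour $c$, $s_c$ for their total size, and $\opt(\cdot)$ for the optimal number of bins. A packing uses $P$ bins, of which $P_c$ contain colour $c$. As in \cite{TX}, it is \emph{$(\alpha,\beta)$-approximate} if
\[
P\le\alpha\,\opt(I)+O(1)\qquad\text{and}\qquad P_c\le\beta\,\opt(I_c)+O(1)\quad\text{for all }c.
\]
The additive constants may depend on $\alpha$ and $\beta$, but not on the instance or its number of colours. For $\beta\ge1$, let $\alpha^*(\beta)$ be the least $\alpha$ such that, for every $\eps>0$, all instances have $(\alpha+\eps,\beta+\eps)$-approximate packings. Running times are for fixed $\beta$ and $\eps$. Throughout the paper
\[
t=\beta-1,
\]
and an item is \emph{large} if its size exceeds $1/2$.

We use two classical facts. First Fit (FF) packs items of total size $s$ into at most $2s+1$ bins. For fixed $\delta>0$, the scheme VL of Fernandez de la Vega and Lueker \cite{VL} packs any instance into $(1+\delta)\opt+O_\delta(1)$ bins in polynomial time.

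\subsection{Related work}

Chung et al.\ \cite{Chung} introduced locality-preserving allocations for divisible items. The closest work is that of Twigg and Xavier \cite{TX}, who treat indivisible items, both offline and online. Our lower-bound instances follow theirs in repeating a single bin and giving each item size its own colour.

The \emph{price of clustering} of Azar et al.\ \cite{Azar}, studied further by Epstein \cite{Ep19}, is the loss caused by requiring monochromatic bins. It tends to $1.69103\ldots$ as the colours become large, and Epstein notes that this follows from her analysis of batched bin packing \cite{Ep16}. So the single value $\alpha^*(1)$ is essentially known, and our contribution is the curve for $\beta>1$. Bin packing with minimum colour fragmentation (see \cite{Frag}) minimizes $\sum_cP_c$ for a given number of bins. That work concerns exact solution methods.

Several of our tools are borrowed. The weights $1/\lfloor1/s(e)\rfloor$ and their connection with the Sylvester sequence appear in Baker and Coffman \cite{BC} and Lee and Lee \cite{LL}. Sending a fraction of each size class to bins with large items is the idea behind the refinements of the Harmonic algorithm \cite{LL,RBLL}. Our rounding step combines linear grouping \cite{VL} with the rounding of a sparse fractional solution, as in \cite{KK}.

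\section{Impossibility results}

\subsection{A problem on unit fractions}

Our lower and upper bounds lead to the same extremal problem, which we solve first. For an integer $m\ge3$ let
\begin{equation}\label{eq:y}
y(m)=\frac{\beta}{m-1}-\frac{t}{\lfloor m/2\rfloor}=\frac{1-t}{m}+b(m),
\qquad\text{where}\quad b(m)=\frac{1+(-1)^mt}{m(m-1)}.
\end{equation}
The term $b(m)$ favours even $m$, while the greedy choices $3,7,43,\ldots$ are odd. This conflict produces the breakpoints.

\begin{lemma}\label{lem:unit}
Let $1\le\beta\le4/3$. The supremum of $\sum_iy(m_i)$, over finite lists of integers $m_i\ge3$ with $\sum_i1/m_i<1/2$, is $f(\beta)-1$. If $t\ge1/(l_q+1)$, then $f(\beta)=\max\{f_1(\beta),\ldots,f_q(\beta)\}$.
\end{lemma}

\begin{proof}
For even $l$, let $U(l)$ be the supremum of $\sum b(m_i)$ over lists with $\sum1/m_i<1/l$. Since $b>0$, and any list can be extended until $\sum1/m_i$ is arbitrarily close to $1/2$, the supremum in the lemma is $(1-t)/2+U(2)$.

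The function $U$ is nonincreasing. Also $U(l)\le\beta/l^2$, because $m\,b(m)\le\beta/l$ for $m>l$. The number $l^*$ is even and $1/l-1/(l+2)=1/l^*$. So the initial parts of the list $l+2,\,l^*+2,\,l^{**}+2,\ldots$ are feasible, and $U(l)\ge\beta E(l)$.

We first show that
\begin{equation}\label{eq:rec}
U(l)=\max\{\,b(l+1)+U(l(l+1)),\ \ b(l+2)+U(l^*)\,\}.
\end{equation}
The two terms are the suprema over lists containing $l+1$ and $l+2$, respectively. In any other list the odd entries are at least $l+3$ and the even entries are at least $l+4$. Its value is therefore at most
\[
\max\Big\{\frac{1-t}{l(l+2)},\ \frac{\beta}{l(l+3)}\Big\}.
\]
The first of these is at most $b(l+1)$. The second is at most $b(l+2)+b(l^*+2)$, since
\begin{align*}
\frac1{l(l+3)}-\frac1{(l+1)(l+2)}&=\frac2{(l^2+3l)(l^2+3l+2)}\\
&\le\frac4{(l^2+2l+2)(l^2+2l+4)}=\frac1{(l^*+1)(l^*+2)}.
\end{align*}
This proves (\ref{eq:rec}). Next,
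\begin{equation}\label{eq:diff}
b(l+1)-b(l+2)=\frac{2(1-t(l+1))}{l(l+1)(l+2)}.
\end{equation}
If $t\ge1/(l+1)$, this is nonpositive. As $l^*\le l(l+1)$, the second term of (\ref{eq:rec}) then attains the maximum, and the same happens at $l^*,l^{**},\ldots$. Hence
\begin{equation}\label{eq:even}
U(l)=\beta E(l)\qquad\text{if }t\ge1/(l+1).
\end{equation}

Now let $l=2$ or $l\ge6$. We claim that
\begin{equation}\label{eq:rec2}
U(l)=\max\{\,b(l+1)+U(l(l+1)),\ \ \beta E(l)\,\}.
\end{equation}
If $t\ge1/(l^*+1)$, this follows from (\ref{eq:rec}) and from (\ref{eq:even}) applied to $l^*$. If $t<1/(l^*+1)$, it suffices to show that the first term of (\ref{eq:rec}) attains the maximum.
\begin{itemize}
\item {\bf $l\ge6$:} Here $t(l+1)<1/2$, so (\ref{eq:diff}) exceeds $1/(l(l+1)(l+2))$. This is at least $4\beta/(l(l+2))^2\ge U(l^*)$.
\item {\bf $l=2$:} Here $t<1/5$. We have $b(3)+U(6)-b(4)\ge b(3)+b(7)-b(4)=(9-23t)/84$. By (\ref{eq:rec}),
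\[
U(4)\le\max\Big\{\frac{1-t}{20}+\frac{1+t}{400},\ \frac{1+t}{30}+\frac{1+t}{144}\Big\}.
\]
Both linear functions are below $(9-23t)/84$ at $t=0$ and at $t=1/5$, and so also in between.
\end{itemize}
Apply (\ref{eq:rec2}) to $l_1,l_2,\ldots$ in turn. Since $b(l_i+1)=(1-t)/l_{i+1}$ and $U(l_q)\to0$, we get
\[
\frac{1-t}2+U(2)=\sup_{q\ge1}\Big[(1-t)\sum_{i=1}^q\frac1{l_i}+\beta E(l_q)\Big]=f(\beta)-1 .
\]
If $t\ge1/(l_q+1)$, then (\ref{eq:even}) ends the iteration at $l_q$.
\end{proof}

\paragraph{The shape of $f$.}
The slopes of $f_1,f_2,\ldots$ are bounded and decreasing. So $f$ is continuous and convex, and by the lemma it has finitely many pieces on each interval $[1+\eta,4/3]$ with $\eta>0$. The reciprocals of $l+2,l^*+2,\ldots$ sum to $1/l$, which gives $E(l)\le1/(l(l+1))$. Therefore, for every $q$,
\[
f_q(1)\le\sum_{i=0}^{q+1}\frac1{l_i}<\sum_{i=0}^\infty\frac1{l_i}=f(1)=1.69103\ldots
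\]
No line attains the supremum at $\beta=1$, so infinitely many breakpoints accumulate there.

The table in the introduction follows from the lemma with $q=4$ and the values $E(2)\approx0.122298$, $E(6)\approx0.0194058$, $E(42)\approx0.00052971$ and $E(1806)\approx3.06\cdot10^{-7}$. The lemma also gives $f(4/3)=f_1(4/3)$. Since $f_1$ has the largest slope, $f=f_1$ on $[4/3,\infty)$.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lb}
For $1\le\beta\le4/3$ we have $\alpha^*(\beta)\ge f(\beta)$. For $\beta>4/3$ we have $\alpha^*(\beta)>f(\beta)$.
\end{theorem}

\begin{proof}
Take sizes $x_1,\ldots,x_r$ with sum less than $1/2$. The instance has $n$ items of size $x_i$ and colour $i$ for each $i$, and $n$ large items of size $1-\sum_ix_i$ in a further colour. Its optimum is $n$.

Let $k_i=\lfloor1/x_i\rfloor$, and let $j_i$ be the largest integer with $j_ix_i<1/2$. Assume that $(j_i+1)x_i=1/2$ for at most one $i$. Say that colour $i$ \emph{owns} a bin if the bin has more than $j_i$ items of colour $i$. These items fill at least half of it. So an owned bin has no large item and, by our assumption, only one owner.

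Suppose that colour $i$ owns $N_i$ bins in a packing of colour stretch $\beta+\eps$. Then
\[
n\le j_iP_i+(k_i-j_i)N_i\qquad\text{and}\qquad P_i\le(\beta+\eps)\frac n{k_i}+O(1).
\]
The packing has at least $n+\sum_iN_i$ bins. Letting $n\to\infty$ and then $\eps\to0$ gives
\begin{equation}\label{eq:lb}
\alpha^*(\beta)\ge1+\sum_{i=1}^r\frac{1-\beta j_i/k_i}{k_i-j_i}=1+\sum_{i=1}^r\Big(\frac\beta{k_i}-\frac t{k_i-j_i}\Big).
\end{equation}
Given a list with $\sum1/m_i<1/2$, choose each $x_i$ slightly above $1/m_i$. Then $k_i=m_i-1$ and $k_i-j_i=\lfloor m_i/2\rfloor$, so the $i$th term is $y(m_i)$. Lemma \ref{lem:unit} gives the first statement.

Let $\beta>4/3$, so that $4t>\beta$. By (\ref{eq:y}), the initial parts of the list $4,6,14,86,\ldots$ give bounds that converge to $f_1(\beta)=f(\beta)$. Fix one entry $m$, and give its items size exactly $1/m$. That colour now has $k=m$ and $j=m/2-1$, so its term in (\ref{eq:lb}) increases by
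\[
\frac\beta m-\frac{2t}{m+2}-y(m)=\frac{4t}{m(m+2)}-\frac{\beta}{m(m-1)} .
\]
This is positive if the entry $m$ is large enough.
\end{proof}

For large colour stretch we place a scaled copy of the Sylvester instance in a narrow gap. Let $S=\sum_{i\ge0}l_i/(l_i+1)^2\approx0.61794$, so that $1/(4S)>0.4045$.

\begin{theorem}\label{thm:lblarge}
For $\beta\ge2$ we have $\alpha^*(\beta)\ge1+1/(4S\beta)-O(\beta^{-2})$.
\end{theorem}

\begin{proof}
Let $g=1/(2S\beta)<1/2$. Take $n$ large items of size $1-g$ in a colour of their own. For $0\le i<q$, take $n$ items of colour $i$ and size $x_i=g/(l_i+1)+\eta$. As $\sum_{i<q}1/(l_i+1)=1-1/l_q$, the optimum is $n$ for small $\eta>0$.

Since $\lfloor1/x_i\rfloor\ge(1-g)/x_i$, colour $i$ may span at most $(\beta+\eps)nx_i/(1-g)+O(1)$ bins. A bin with a large item holds at most $l_i$ items of this colour. Hence the bins without a large item hold a total size of at least
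\[
n\sum_{i<q}\Big(x_i-\frac{(\beta+\eps)\,l_ix_i^2}{1-g}\Big)-O(1),
\]
and there are at least that many of them. Let $n\to\infty$, then $\eps,\eta\to0$, and then $q\to\infty$. We obtain
\[
\alpha^*(\beta)-1\ge g-\frac{\beta Sg^2}{1-g}=\frac1{4S\beta}-O(\beta^{-2}).\qedhere
\]
\end{proof}

\section{Offline Algorithms}

Both of our algorithms build a fractional packing and round it. Since their guarantees allow an error $\eps$, we may take $\beta$ to be rational.

\subsection{Rounding a fractional packing}\label{sec:round}

A \emph{configuration} is a multiset of items of total size at most $1$. It may contain several copies of one item. A \emph{fractional packing} gives nonnegative \emph{masses} to a list of configurations so that each item is covered with mass at least $1$, counting multiplicities. Its \emph{cost} is the sum of the masses. The \emph{span} of a set of items is the total mass of the configurations that meet the set.

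\paragraph{Merging light colours.}
For any constant $K$, we may assume that $s_c\ge K$ for all $c$. To arrange this, greedily merge the colours with $s_c<K$ into new colours of total size in $[K,2K)$. The colours left over have total size below $K$, and FF packs them separately into $O(K)$ bins. A merged colour has optimum at most $4K+1$. So in a packing of constant colour stretch it spans $O(1)$ bins, and so does each original colour in it.

\begin{lemma}\label{lem:round}
For all $\beta\ge1$ and $\eps>0$ there is a constant $K$ with the following property. Suppose that $s_c\ge K$ for all $c$, and that we are given a fractional packing of cost $N$ in which each $I_c$ has span at most $\beta\,\opt(I_c)$. Then we can compute in polynomial time a packing with $P\le N+\eps\,\opt(I)$ and $P_c\le(\beta+\eps)\opt(I_c)$ for all $c$.
\end{lemma}

\begin{proof}
Let $1/\delta$ be a large integer. Take $K\ge4\delta^{-5}$ so large that VL can pack each $I_c$ into $(1+\delta)\opt(I_c)$ bins. Note that $s_c\le\opt(I_c)\le3s_c$, and that there are at most $\opt(I)/K$ colours.

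Call an item \emph{tiny} if its size is below $\delta$. Sort the other items of colour $c$ by decreasing size, and cut them into groups of $\lceil\delta s_c\rceil$ items, the last possibly smaller. Each colour has at most $\delta^{-2}$ groups.

Associate a vector with each configuration. For every colour, it records the number of items from each group, the total size of the tiny items, and whether the colour occurs. One further coordinate equals $1$. The dimension is at most $\Delta=4\delta^{-2}\opt(I)/K\le\delta^3\opt(I)$. By Carath\'eodory's theorem for cones, carried out by Gaussian elimination, we can change the masses so that at most $\Delta$ are positive and the weighted sum of the vectors is unchanged. In particular the cost and the spans of the colours are unchanged.

Round each mass down, and open that many bins laid out according to the configuration. Let $r_c$ be the total size of colour $c$ in the discarded fractions of configurations, so that $\sum_cr_c\le\Delta$. Use the places of the items of each group for the items of the next group of the same colour. At most $\lceil\delta s_c\rceil+r_c/\delta$ non-tiny items of colour $c$ remain: the first group, and one item for each unit of discarded places. Then fill the space given to tiny items of colour $c$ greedily with such items. Colour $c$ has space in at most $3\beta s_c$ bins, so its remaining tiny items have total size at most $r_c+3\beta\delta s_c$.

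If $r_c\le\delta^2s_c$, the remaining items of colour $c$ have total size $O(\beta\delta s_c)$, and FF packs them into $O(\beta\delta s_c)$ new bins. Otherwise we remove colour $c$ from all bins and pack it alone with VL. The colours of this second kind have total size at most $\Delta/\delta^2\le\delta\,\opt(I)$.

In all we add $O(\beta\delta)\opt(I)$ bins, and each colour spans at most $(\beta+O(\beta\delta))\opt(I_c)$ bins. It remains to choose $\delta$ small enough.
\end{proof}

\subsection{An $(f(\beta)+\eps,\beta+\eps)$-approximation algorithm for $\beta\le4/3$}

In this section $0\le t\le1/3$, and hence $4t\le\beta$. We start from two packings: a packing $Q$ of all items that ignores colours, and a packing of each colour by itself. We call the bins of the latter \emph{parcels}. Each parcel is allowed a span of $\beta$. It uses the surplus to move some of its items into the space beside the large items that accompany them in $Q$.

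Let $e$ be an item that is not large. If its bin in $Q$ contains a large item $L$, we call $L$ the \emph{host} of $e$. Define
\[
k_e=\Big\lfloor\frac1{s(e)}\Big\rfloor,\qquad j_e=\Big\lfloor\frac{1-s(L)}{s(e)}\Big\rfloor,\qquad d_e=k_e-j_e,
\]
with $j_e=0$ if $e$ has no host. Since $2j_e\le k_e$, we have $1/d_e\le2/k_e$. Lemma \ref{lem:unit} with $\beta=1$, applied to the numbers $k_e+1$, shows that
\begin{equation}\label{eq:half}
\sum_{e\in X}\frac1{k_e}\le0.7\qquad\text{for every set $X$ of total size at most }1/2 .
\end{equation}

\paragraph{Spreading an item.}
Let $O_e$ be the configuration of $k_e$ copies of $e$. Let $H_e$ consist of the host of $e$ and $j_e$ copies of $e$. To \emph{spread} $e$ with parameters $\sigma,\tau\in[0,1]$ is to give
\[
\text{mass }\ \frac{\sigma\tau}{d_e}\ \text{ to }H_e\qquad\text{and}\qquad
\text{mass }\ \sigma\Big(\frac{1+\tau}{k_e}-\frac{\tau}{d_e}\Big)\ \text{ to }O_e .
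\]
If $e$ has no host we omit $H_e$. The second mass is nonnegative because $\tau/d_e\le2\tau/k_e$. Together these configurations cover $e$ with mass exactly $\sigma$, and their masses sum to at most $\sigma(1+\tau)/k_e$.

For a parcel $B$, let $W=\sum1/k_e$ and $D=\sum1/d_e$, where the sums are over the items of $B$ that are not large. Then $D\le2W$. The full procedure is Algorithm \ref{alg:main}.

\begin{algorithm}[h]
\caption{\textsc{An $(f(\beta)+\eps,\beta+\eps)$-approximation algorithm}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Merge light colours. Compute $Q$ and the parcels with VL.
\FOR{each parcel $B$}
\STATE If $B$ has no large item and $W\le1$, let $(\sigma,\tau)=(1,\,t)$.
\STATE If $B$ has no large item and $W>1$, let $(\sigma,\tau)=(t/(2W-1),\,1)$.
\STATE If $B$ has a large item, let $(\sigma,\tau)=(1.4\,t,\,0)$.
\STATE Give mass $1-\sigma$ to the configuration $B$.
\STATE Spread each item of $B$ that is not large, with parameters $\sigma,\tau$.
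\ENDFOR
\STATE For each large item $L$, give $\{L\}$ the mass that makes the masses of $\{L\}$ and of the $H_e$ containing $L$ sum to $1.4\,t$.
\STATE Round the fractional packing using Lemma \ref{lem:round}.
\end{algorithmic}
\end{algorithm}

For the analysis, give each large item \emph{weight} $1$ and each other item weight
\[
w(e)=\frac{\beta}{k_e}-\frac{t}{d_e}.
\]

\begin{lemma}\label{lem:parcel}
Steps 2--9 produce a fractional packing of cost at most $w(I)$ in which every parcel has span at most $\beta$.
\end{lemma}

\begin{proof}
In all three cases $\sigma\tau\le t$. The items hosted by a large item $L$ have total size below $1/2$. By (\ref{eq:half}), the configurations $H_e$ containing $L$ have total mass at most $\sum2t/k_e\le1.4t$. So step 9 assigns a nonnegative mass, and every item is covered with mass exactly $1$.

Charge to a parcel $B$ the configuration $B$ itself and the $O_e$ with $e\in B$. If $B$ has a large item $L$, also charge to it $\{L\}$ and the $H_e$ containing $L$. Every configuration is charged once. We show that $B$ has span at most $\beta$ and is charged at most $w(B)$.
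\begin{itemize}
\item {\bf No large item, $W\le1$:} The span is at most $(1+t)W\le\beta$. The charge is $\beta W-tD=w(B)$.
\item {\bf No large item, $W>1$:} The span is at most $1-\sigma+2\sigma W=\beta$. The charge is $1-\sigma+\sigma(2W-D)=\beta-\sigma D$. Since $D\le2W\le2(2W-1)$,
\[
w(B)-(\beta-\sigma D)=(W-1)\Big(\beta-\frac{2tD}{2W-1}\Big)\ge(W-1)(\beta-4t)\ge0 .
\]
\item {\bf A large item:} The span and the charge both equal $1+1.4tW$. By (\ref{eq:half}) we have $W\le0.7$, so the span is at most $1+0.98t\le\beta$. Moreover
\[
w(B)=1+\beta W-tD\ge1+(1-t)W\ge1+1.4tW.\qedhere
\]
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:bin}
Every bin of $Q$ has weight at most $f(\beta)$.
\end{lemma}

\begin{proof}
Suppose that the bin has no large item. Then $w(e)=1/k_e$ for each of its items. This is at most $\frac43s(e)$ if $k_e\ge3$, and at most $\frac43s(e)+\frac1{18}$ if $k_e=2$. At most two items have $k_e=2$. So the weight is at most $13/9<f_1(4/3)\le f(\beta)$.

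Now suppose that the bin has a large item, of size $1-g$. We show that scaling up the gap $g$ and its contents, until the gap is $1/2$, cannot decrease the weight. For each other item $e$ of the bin let $k'_e=\lfloor2g/s(e)\rfloor$. Then $k'_e\le k_e$ and $k'_e\in\{2j_e,2j_e+1\}$, where $j_e\ge1$. For $\kappa\ge2j_e$,
\[
\frac{d}{d\kappa}\Big(\frac\beta\kappa-\frac t{\kappa-j_e}\Big)=-\frac{\beta}{\kappa^2}+\frac t{(\kappa-j_e)^2}\le\frac{4t-\beta}{\kappa^2}\le0 .
\]
Put $m_e=k'_e+1$. For both possible values of $k'_e$ we have $k'_e-j_e=\lfloor m_e/2\rfloor$, and hence
\[
w(e)\le\frac{\beta}{k'_e}-\frac t{k'_e-j_e}=y(m_e).
\]
Finally $1/m_e<s(e)/(2g)$, so $\sum_e1/m_e<1/2$. By Lemma \ref{lem:unit}, the weight of the bin is at most $1+\sum_ey(m_e)\le f(\beta)$.
\end{proof}

\begin{theorem}\label{thm:main}
For $1\le\beta\le4/3$ and $\eps>0$ there is a polynomial-time $(f(\beta)+\eps,\beta+\eps)$-approximation algorithm. Consequently $\alpha^*(\beta)=f(\beta)$ for $1\le\beta\le4/3$.
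\end{theorem}

\begin{proof}
Fix $\delta>0$. If the merging threshold $K$ is large enough, VL gives $|Q|\le(1+\delta)\opt(I)$ and at most $(1+\delta)\opt(I_c)$ parcels of each colour $c$. By Lemmas \ref{lem:parcel} and \ref{lem:bin}, the fractional packing costs at most $(1+\delta)f(\beta)\opt(I)$. The span of $I_c$ is at most the sum of the spans of its parcels, and so at most $(1+\delta)\beta\,\opt(I_c)$. For small $\delta$, Lemma \ref{lem:round} gives the guarantee. Only $O(|I|)$ configurations are used, so the time is polynomial. The matching lower bound is Theorem \ref{thm:lb}.
\end{proof}

For $1<\beta\le4/3$ we also obtain an $(f(\beta)+\eps,\beta)$-approximation. Since $f$ is continuous, it suffices to run the algorithm with slightly smaller parameters.

\subsection{A $(1+\frac1{2\beta-6}+\eps,\beta+\eps)$-approximation algorithm for $\beta\ge4$}

For large $\beta$ we do not need parcels. We allow each item $e$ a span of $\beta s(e)$ and treat the bins of $Q$ one at a time. The contents of a bin are replaced by a random configuration, in which a small item appears rarely but in many copies.

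Consider sizes $0<x_1\le\dots\le x_n$, and let $G_j=x_1+\dots+x_j$. Call a vector $z$ of multiplicities \emph{simple} if, for some $0\le j\le n$, the following hold: $z_i=1$ for all $i>j$, and the first $j$ coordinates are zero, except possibly for one coordinate $z_i=\lfloor G_j/x_i\rfloor$. There are $O(n^2)$ simple vectors, and each has $\sum_iz_ix_i\le G_n$. The next lemma is the dual of the statement we need.

\begin{lemma}\label{lem:dual}
Let $0\le v_i\le x_i$ and $\lambda_i\ge0$, and put $\Lambda=\sum_i\lambda_ix_i$. Some simple vector $z$ satisfies
\[
\Phi(z):=\sum_iv_i(1-z_i)+\sum_{i:\,z_i>0}\lambda_i\ \le\ \sqrt{2\Lambda}.
\]
\end{lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Suppose that the statement fails. After scaling all $x_i,v_i,\lambda_i$ by a common factor, we have $\min\Phi=1$ and $\Lambda<1/2$. Let $\mu_j=\sum_{i>j}\lambda_i$. The simple vector with $j$ zeros followed by ones shows that
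\begin{equation}\label{eq:mu}
\mu_j\ge1-G_j .
\end{equation}

Let $j<n$ and $\mu=\min\{\mu_j,1\}$. A simple vector for the first $j$ items remains simple when extended by ones, so the minimum of $\Phi$ for those items is at least $1-\mu_j$. By induction $\sum_{i\le j}\lambda_ix_i\ge(1-\mu)^2/2$. Thus $1/2>\Lambda\ge x_{j+1}\mu+(1-\mu)^2/2$, which gives $0<\mu<2(1-x_{j+1})$. It follows that all sizes are below $1$ and, using (\ref{eq:mu}), that
\begin{equation}\label{eq:next}
x_{j+1}<\frac{1+G_j}2,\qquad\text{and}\qquad\mu_j<2(1-x_{j+1})\ \text{ if }x_{j+1}\ge\tfrac12 .
\end{equation}

For $1\le j\le n$, choose $i\le j$ with probability $x_i/G_j$, and take the simple vector with this $j$ and $z_i=\lfloor G_j/x_i\rfloor$. Write $r_i=G_j-x_i\lfloor G_j/x_i\rfloor<x_i$. Then $\mathbb E z_i=1-r_i/G_j$ for $i\le j$. From $\mathbb E\Phi\ge1$ and $v_i\le x_i$ we get
\begin{equation}\label{eq:avg}
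\sum_{i\le j}\lambda_ix_i\ge G_j(1-\mu_j)-\sum_{i\le j}x_ir_i .
\end{equation}
The case $j=n$ gives
\begin{equation}\label{eq:F}
\sum_{i=1}^nx_i(1-x_i)\le\Lambda<\tfrac12 ,
\end{equation}
and all terms of this sum are positive.

To bound the last sum in (\ref{eq:avg}), let $m_i=\lfloor G_j/x_i\rfloor+1\ge2$. Then $x_i>G_j/m_i$, so $\sum1/m_i<1$. The function $x(G_j-(m_i-1)x)$ decreases for $x\ge G_j/m_i$, so $x_ir_i\le G_j^2/m_i^2$. The sum $\sum1/m_i^2$ is at most $1/3$ if no $m_i$ equals $2$. It is at most $1/4+1/8$ if $2$ occurs and $3$ does not, and at most $1/4+1/9+1/42$ if both occur. All three values are below $0.4$. Hence
\begin{equation}\label{eq:key}
\Lambda\ge G_j-0.4\,G_j^2+(h-G_j)\mu_j\qquad\text{whenever }x_i\ge h\text{ for all }i>j .
\end{equation}
This also holds, trivially, for $j=0$.

From now on $j$ is the number of sizes below $3/4$, and $G=G_j$. We have $1-G\le\mu_j\le1/2$, by (\ref{eq:mu}), (\ref{eq:next}) and $\mu_n=0$. Apply (\ref{eq:key}) with $h=3/4$. If $G\le3/4$, it gives $\Lambda\ge0.75-0.75G+0.6G^2>1/2$. If $3/4\le G\le0.9$, it gives $\Lambda\ge0.375+0.5G-0.4G^2>1/2$. Therefore $G>0.9$.

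Let $F=\sum_{i\le j}x_i(1-x_i)<1/2$. We claim that $G<1.4$ and $F>0.41$. Let $u$ be the sum of the sizes that are at most $1/2$. They contribute at least $u\max\{1/2,1-u\}$ to $F$. Each size in $(1/2,3/4)$ contributes more than $3/16$, so there are at most two such sizes. By (\ref{eq:next}), the first of them is below $(1+u)/2$, and so contributes more than $(1-u^2)/4$. We distinguish cases by their number.
\begin{itemize}
\item {\bf None:} Then $G/2\le F<1/2$, so $G<1$ and $F>0.45$.
\item {\bf One:} Then $u/2+3/16<1/2$, so $u<5/8$ and $G<11/8$. Also $0.9<G<(1+3u)/2$, so $u>1/4$. If $u\ge1/2$ then $F>7/16$. Otherwise $F>1/4+u-5u^2/4\ge27/64$.
\item {\bf Two:} Then $u/2+3/8<1/2$, so $u<1/4$. Hence $F>7/16+u(1-5u/4)\ge7/16+11u/16$. This forces $u<1/11$, and so $G<(1+3u)/2+3/4<1.4$.
\end{itemize}
The claim follows. If $j<n$, then (\ref{eq:F}) gives $x_{j+1}(1-x_{j+1})<0.09$. So $x_{j+1}>0.9$, and $\mu_j<0.2$ by (\ref{eq:next}). If $j=n$ then $\mu_j=0$. In both cases (\ref{eq:key}) with $h=0.9$ yields
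\[
\Lambda\ge G-0.4G^2-0.2(G-0.9)=0.58-0.4(G-1)^2>\tfrac12,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:ublarge}
For $\beta\ge4$ and $\eps>0$ there is a polynomial-time $(1+\frac1{2\beta-6}+\eps,\beta+\eps)$-approximation algorithm.
\end{theorem}

\begin{proof}
Merge light colours, compute $Q$ with VL, and let $\theta=1/(\beta-2)\le1/2$. Consider a bin of $Q$, and let $x_1\le\dots\le x_n$ be the sizes of its items that are smaller than $\theta$. Solve the following linear program. Its variables are a probability distribution $p$ on the simple vectors and numbers $\varphi_i\ge0$.
\[
\min\sum_ix_i\varphi_i\qquad\text{s.t.}\qquad
\sum_zp_zz_i+\varphi_i\ge1,\qquad\sum_{z:\,z_i>0}p_z\le\frac{x_i}\theta\qquad(i=1,\ldots,n).
\]
The program is feasible because $z=0$ is simple, and an optimal solution has $\varphi_i\le1$. By duality its value is the maximum of $\min_z\Phi(z)-\Lambda/\theta$ over $0\le v_i\le x_i$ and $\lambda_i\ge0$. By Lemma \ref{lem:dual}, this is at most $\max_{\Lambda\ge0}(\sqrt{2\Lambda}-\Lambda/\theta)=\theta/2$.

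Give mass $p_z$ to the configuration made of the items of the bin of size at least $\theta$, together with $z_i$ copies of each item $i$. Give mass $\varphi_i/\lfloor1/x_i\rfloor\le\varphi_ix_i/(1-\theta)$ to the configuration of $\lfloor1/x_i\rfloor$ copies of item $i$. This covers all items of the bin, at a cost of at most
\[
1+\frac{\theta}{2(1-\theta)}=1+\frac1{2\beta-6}.
\]
An item $e$ of size at least $\theta$ has span $1\le\beta s(e)$. Item $i$ has span at most $x_i/\theta+2x_i=\beta x_i$. Once all bins of $Q$ are treated, $I_c$ therefore has span at most $\beta s_c\le\beta\,\opt(I_c)$. Lemma \ref{lem:round} completes the proof.
\end{proof}

\section{Open Problems}

\begin{itemize}
\item {\bf Equal stretches.} What is the least $\rho$ with $\alpha^*(\rho)\le\rho$? Theorems \ref{thm:lb} and \ref{thm:main} give $1.451<\rho<1.497$. For $\beta\le4/3$, instances with a single item size in each colour suffice to approach $\alpha^*(\beta)$. We do not know whether this remains true at $\rho$.

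\item {\bf Large colour stretch.} Does $\beta(\alpha^*(\beta)-1)$ converge to $1/(4S)=0.4045\ldots$? This would follow if Lemma \ref{lem:dual} held with $\sqrt{\Lambda/S}$ in place of $\sqrt{2\Lambda}$, with $z$ ranging over all nonnegative integer vectors such that $\sum_iz_ix_i\le G_n$.
\end{itemize}

\end{document}
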